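# Trading Places: The Optimal Number of Parallel Calls for Listwise Ranking under Pairwise Positional Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation self-consistency (PSC) ranks $n$ items by calling a language model on independent shuffles and returning the Kemeny ranking of the outputs. If every pair is ordered correctly with margin $\gamma$, it errs with probability at most $1/n$ after $O(\gamma^{-2}\log n)$ calls. We determine how far other prompt orders and aggregators can improve this, for margins between $n^{-2+\kappa}$ (with $\kappa>0$ fixed) and a small constant. Suppose each comparison depends only on the two items and their slots, and cannot be wrong both before and after the items trade slots. Then the optimal number of parallel calls is

$$\Theta\Big(\min\Big\{\frac{\log n}{\gamma^2},\ \sqrt{\frac{n\log n}{\gamma}}+\frac{\log n}{\gamma}\Big\}\Big).$$

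Thus PSC has optimal order exactly when $\gamma=\Omega((\log n/n)^{1/3})$. The lower bound holds even for additive bias, and we give matching bounds at every rate of such double errors. If comparisons may instead depend on the whole prompt, PSC has optimal order for $\gamma\ge\log^2 n/n$, even among adaptive methods.

## 1 Introduction

A large language model (LLM) that ranks a list responds both to the items and to their places in the prompt. Tang et al. (2024) counter this with PSC, which shuffles the list, calls the model on all shuffles in parallel, and aggregates the outputs. Their consistency proof requires only that each pair be ordered correctly more often than not.

That advantage can be slow to emerge. Consider this model:

> *Given twenty passages, it sorts the two in the first two slots correctly and copies the order of the rest.*

Each pair has a margin of $1/190$, so a majority vote needs on the order of $190^2$ shuffles. Yet if two passages trade slots between two calls and the same passage wins both times, it is certainly the better one. One such trade in 190 is decisive.

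In this paper, we ask how much can be gained by choosing the prompts jointly. The obstacle is that parallel prompts are fixed in advance and must serve all pairs at once. We show that $m$ prompts can give every pair on the order of $m^2/n$ trades when $\sqrt n\lesssim m\lesssim n$. We then prove that, for additive bias, nothing else helps in the worst case.

We make three contributions. **(1)** We find the optimal number of parallel calls, up to constants, for biases that depend on pairwise positions. **(2)** We prove that PSC is optimal for unrestricted biases unless the margin is very small. **(3)** We show that reaching the optimum can require changing both the shuffling and the aggregation.

## 2 Our Approach

### 2.1 Preliminaries

**Notation.** A *prompt* is a bijection $\pi$ from $n$ items to $n$ slots, and $\pi^{ab}$ is $\pi$ with items $a$ and $b$ exchanged. A *ranker* assigns to each prompt a distribution over rankings of the items. Calls to it are independent. We write $L:=\ln n$.

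For a uniformly random $\pi$, let
$$\mu_{ab}:=\mathbb P(a\text{ precedes }b)-\mathbb P(b\text{ precedes }a),$$
and let $\eta_{ab}$ be the probability that $b$ precedes $a$ on both $\pi$ and $\pi^{ab}$. Then $a$ precedes $b$ on both with probability $\mu_{ab}+\eta_{ab}$.

**Definition 2.1.** A *$(\gamma,\eta)$-ranker* has a true ranking $\sigma$ such that $\mu_{ab}\ge\gamma>0$ and $\eta_{ab}\le\eta$ whenever $a$ precedes $b$ in $\sigma$. We call $\gamma$ the *margin* and $\eta$ the *double-error rate*.

Taking $\eta=1/2$ imposes nothing beyond the margin.

**Definition 2.2.** A ranker is *pairwise* if the probability that $a$ precedes $b$ on prompt $\pi$ is a function $g_{ab}(\pi(a),\pi(b))$. It is *additive* if it sorts the items by decreasing $u_a+\beta_{\pi(a)}+TG_a$. Here $u_a$ is relevance, $\beta_s$ is slot bias, $T\ge0$ is temperature, and the $G_a$ are fresh standard Gumbel variables. At $T=0$ we require that no ties occur.

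Additive rankers are pairwise, and at $T=0$ they make no double errors. Sorting by an arbitrary score $f(a,\pi(a))$ is also pairwise. The definition idealizes the observation of Tang et al. that bias varies with the pair of input positions.

**Procedures.** A procedure sees only its own prompts and the output rankings. It is *parallel* if it chooses all $m$ prompts in advance, possibly at random, and *sequential* if it may adapt. It *succeeds* on a class if, for every ranker in the class, it returns $\sigma$ with probability at least $1-1/n$.

The Hoeffding argument of Tang et al. bounds the failure probability of PSC by $n^2e^{-m\gamma^2/2}$. Hence $\lceil 6L/\gamma^2\rceil$ calls always suffice.

For lower bounds, we fix $\kappa\in(0,1)$ and assume
$$n\ge n_0(\kappa),\qquad n^{-2+\kappa}\le\gamma\le\gamma_0,\tag{$*$}$$
where $\gamma_0\le1/64$ is a small absolute constant. Positive constants $c,C$ depend at most on $\kappa$.

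### 2.2 Swap Self-Consistency

Two calls form a *swap* for $\{a,b\}$ if these items trade slots between them. Other items may move freely. For instance, ABCDE and DCBAE form a swap for both {A, D} and {B, C}. Swap self-consistency (SSC) takes an integer $h\ge1$ and gives every pair at least $h$ swaps.

**Sample step.** Identify items and slots with $\mathbb Z_n$, and first suppose $h\le n$. Put
$$q:=\lfloor\sqrt{n/h}\rfloor,\qquad R:=\{0,\dots,qh-1\},\qquad R':=\{0,q,2q,\dots\}\cap[0,n).$$
Draw one uniform permutation $\rho$ of the slots. Call the ranker on
$$\pi_r(x):=\rho(x+r)\quad(r\in R),\qquad \pi'_{r'}(x):=\rho(r'-x)\quad(r'\in R').$$
If $r'=r+a+b$ in $\mathbb Z_n$, then $\pi_r$ and $\pi'_{r'}$ form a swap for $\{a,b\}$. Any $q$ cyclically consecutive residues meet $R'$, so at least $h$ values of $r$ qualify. Assign the first $h$ of these swaps to $\{a,b\}$. They use $2h$ distinct calls.

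The total number of calls is $qh+\lceil n/q\rceil\le4\sqrt{nh}$. If $h>n$, use $\lceil h/n\rceil$ independent copies of the design with parameter $n$, for at most $4h$ calls.

**Aggregate step.** Decide each pair by a majority vote over *only the calls in its assigned swaps*. Sort the items by their numbers of pairwise wins.

### 2.3 Theoretical Guarantees

The number of swaps that a pair needs is of order
$$H:=\frac{(\gamma+\eta)L}{\gamma^2}.$$

**Proposition 2.1.** *On every pairwise $(\gamma,\eta)$-ranker, SSC fails with probability at most*
$$2n^2\exp\Big(-\frac{h\gamma^2}{96(\gamma+\eta)}\Big).$$
*With $h=\lceil400H\rceil$, it succeeds using $O(H+\sqrt{nH})$ parallel calls.*

*Proof sketch.* Swaps with different winners cancel, and only the others contribute variance. A bounded coupling handles the dependence caused by sharing $\rho$. ∎

Additive rankers have much more structure, and a procedure might hope to learn the slot biases from overlapping comparisons. Our main result rules out any further gain.

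**Proposition 2.2.** *Assume $(*)$ and $0\le\eta\le1/2$. The least number of parallel calls needed to succeed on additive $(\gamma,\eta)$-rankers is*
$$\Theta\big(\min\{L/\gamma^2,\ H+\sqrt{nH}\}\big).$$
*The same holds for pairwise $(\gamma,\eta)$-rankers. On both classes, PSC needs $\Theta(L/\gamma^2)$ calls.*

*Proof sketch.* In any design, some two items share only $O(m^2/n)$ slot visits. Make them nearly tied and draw Gaussian slot biases. Reversing their order can then be disguised by shifting the biases of the slots that one item visits more often than the other. Only the shared visits can expose the disguise. ∎

For $\eta=0$, this gives three regimes.

| Margin, within $(*)$ | PSC | Parallel optimum |
|---|---|---|
| $\gamma\ge(L/n)^{1/3}$ | $L/\gamma^2$ | $L/\gamma^2$ |
| $L/n\le\gamma\le(L/n)^{1/3}$ | $L/\gamma^2$ | $\sqrt{nL/\gamma}$ |
| $\gamma\le L/n$ | $L/\gamma^2$ | $L/\gamma$ |

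*Table 1: Calls needed, up to constants, for additive or pairwise rankers without double errors.*

Appendix A proves all propositions in full.

## 3 Sequential Calls

Additive and pairwise rankers are equally hard for parallel procedures. Adaptivity separates them, but it does not help against unrestricted bias unless the margin is very small.

**Proposition 3.1.** *Assume $(*)$. The least number of sequential calls needed to succeed on $(\gamma,0)$-rankers is:*

*(a) $\Theta(L/\gamma^2)$ for arbitrary rankers, provided $\gamma\ge L^2/n$;*

*(b) $\Theta(L/\gamma)$ for pairwise rankers;*

*(c) between $c/\sqrt\gamma$ and $CL^3/\sqrt\gamma$ for additive rankers.*

*Proof sketch.* For (a), we build a ranker on which a swap helps only if all other items stay in place. Across a family of disjoint pairs, $m$ prompts contain only $O(m\log m)$ such swaps. For (b), we run a sorting network and retry indecisive swaps. For (c), indecisive swaps sort the slots by bias, which leads to two slots of nearly equal bias. ∎

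Part (a) complements the guarantee of Tang et al. In its range, a margin assumption alone permits no improvement over PSC beyond a constant factor. The lower bound uses deterministic rankers.

## 4 Sensitivity Analyses

SSC changes both stages of PSC, so we ask whether changing one would suffice.

**Proposition 4.1.** *Assume $(*)$, and suppose a parallel procedure with $m$ calls succeeds on pairwise $(\gamma,0)$-rankers.*

*(a) If its prompts are independent uniform shuffles, then $m\ge c\min\{L/\gamma^2,\ n/\sqrt\gamma\}$, whatever its aggregator.*

*(b) If it aggregates the $m$ outputs by Kemeny ranking, Borda count, or reciprocal rank fusion, then $m\ge c\min\{L/\gamma^2,\ n\}$, whatever its prompts.*

**Shuffling and aggregation.** Take $\gamma=n^{-1/2}$ and $\eta=0$. The optimum is $\Theta(n^{3/4}\sqrt{\log n})$ calls. Keeping independent shuffles costs $\Omega(n\log n)$, and keeping Kemeny aggregation costs $\Omega(n)$.

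**Sampling temperature.** A positive temperature introduces double errors into an additive ranker. By Proposition 2.2, a rate $\eta=O(\gamma)$ costs only a constant factor. A constant rate removes the entire asymptotic advantage over PSC in the worst case.

## 5 Related Work and Future Directions

The closest work is Tang et al. (2024), whose upper bound is our baseline. Hou et al. (2024) similarly shuffle and then apply Borda count. Caragiannis et al. (2016) prove optimal sample bounds for pairwise-majority rules under Mallows noise, and Huang et al. (2026) analyze majority recovery from perturbed prompts. These analyses treat votes as independent samples, whereas our lower bounds cover jointly chosen prompts.

Trusting a verdict only if it survives a swap is established practice for two candidates (Zheng et al., 2023; Qin et al., 2023). Statistically, it is the matched-pair idea of McNemar (1947).

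Structured prompt orders are also known. Zhang et al. (2026) cancel additive bias by averaging log-probabilities over all rotations. Lomeli et al. (2018) use antithetic permutations, and Yuan and Yuan (2026) show why averaging probabilities benefits from reversals. Yamamoto and Kuroki (2026) use all rotations of an order and of its reverse, which is our design at $h=n$. Iurlano and Raidl (2026) study arrays with exact pairwise reflection symmetry and at least $n$ rows.

Our thinning of the rotations and reflections follows the baby-step giant-step idea (Shanks, 1971). To our knowledge, its combination with pair-specific voting and the matching lower bounds are new. Open directions include the cost with a fixed number of adaptive rounds, and rankers whose comparisons depend on a few other items.

## 6 Conclusions

We determined the optimal number of parallel calls under pairwise positional bias, for margins satisfying $(*)$. Without double errors, independent shuffling has optimal order down to margin $(\log n/n)^{1/3}$. Below that threshold, matched rotations and reflections do better and are optimal.

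## Limitations

Our results are worst-case, concern exact recovery, and have unoptimized constants. We ran no experiments, and real LLMs need not be pairwise. We adopt the margin condition that drives the proof of Tang et al., rather than their particular random noise model. The lower bounds do not cover access to logits or prompts that omit or repeat items. Proposition 3.1(c) leaves a gap of $\log^3 n$.

## A Proofs of Propositions

We use two standard consequences of the Cauchy–Schwarz inequality. First, any test between equally likely laws $P,Q$ errs with probability at least $\alpha^2/4$, where $\alpha:=\int\sqrt{dP\,dQ}$ is their *affinity*. Second, for $Q\ll P$ and any event $E$,
$$P(E)\ge Q(E)^2\big/\,\mathbb E_P[(dQ/dP)^2].\tag{1}$$

Also, $\sigma$ is not a Kemeny ranking if a strict majority reverses two items adjacent in $\sigma$, because exchanging them lowers the objective.

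### A.1 Proof of Proposition 2.1

Fix $a$ preceding $b$ in $\sigma$, with $h'\ge h$ assigned swaps. Let $X$ count those that $a$ wins twice, and $X'$ those that $b$ wins twice. The vote is correct if $X>X'$. Each swap occupies a uniform pair of slots, so the pairwise property gives
$$\mathbb EX=h'(\mu_{ab}+\eta_{ab}),\qquad \mathbb EX'=h'\eta_{ab}.$$

We apply the bounded size-bias method (see Arratia and Baxendale, 2015). In distribution, $X=\sum_jI_j$, where
$$I_j=\mathbf 1\{U_j\le w(\rho(a+r_j),\rho(b+r_j))\},\qquad w(s,t):=g_{ab}(s,t)g_{ab}(t,s).$$
The $U_j$ are independent uniforms, and $\rho$ is the permutation of the copy containing swap $j$. Within a copy, each residue occurs in at most two of the pairs $(a+r_j,b+r_j)$.

To condition on $I_j=1$, independently draw its two slots and $U_j$ from their conditional law. Impose these slots on $\rho$ by at most two successive transpositions. The new permutation is uniform given the two imposed values. So the resulting count $X^{(j)}$ has the law of $X$ given $I_j=1$. At most four values of $\rho$ change, whence $X^{(j)}\le X+8$.

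Let $\Phi(\lambda):=\mathbb Ee^{\lambda X}$. Then
$$\Phi'(\lambda)=\sum_j\mathbb P(I_j=1)\,\mathbb Ee^{\lambda X^{(j)}}.$$
This is at most $(\mathbb EX)e^{8\lambda}\Phi(\lambda)$ for $\lambda\ge0$, and at least that for $\lambda\le0$. Integrating from zero gives, for all real $\lambda$,
$$\ln\Phi(\lambda)\le(\mathbb EX)(e^{8\lambda}-1)/8.$$
Thus $X/8$ obeys the Poisson Chernoff bounds, and
$$\mathbb P(|X-\mathbb EX|\ge t)\le2\exp\Big(-\frac{t^2}{16(\mathbb EX+t)}\Big).$$
The same argument applies to $X'$.

Take $t=h'\mu_{ab}/2$. Since $x^2/(x+\eta)$ increases in $x$,
$$\mathbb P(X\le X')\le4\exp\Big(-\frac{h\gamma^2}{96(\gamma+\eta)}\Big).$$
A union bound over pairs finishes the proof. ∎

### A.2 Proof of Proposition 2.2

The upper bound is the better of PSC and SSC. It remains to prove the lower bounds for additive rankers.

**A pair with little overlap.** Consider any parallel procedure. Let $d_a(s)$ count the calls placing $a$ in slot $s$, and put
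$$O_{ab}:=\sum_s\min\{d_a(s),d_b(s)\}\le m.$$
Each slot is filled $m$ times, so
$$\sum_{a\ne b}O_{ab}\le\sum_s\sum_{a\ne b}d_a(s)d_b(s)\le nm^2.$$
Some fixed pair therefore has $\mathbb EO_{ab}\le2m^2/n$. By Markov's inequality, with probability at least $1/2$ over the procedure's randomness,
$$O_{ab}\le M:=\min\{m,4m^2/n\}.\tag{2}$$

Suppose that $m\le\varepsilon\min\{L/\gamma^2,H+\sqrt{nH}\}$, for a small $\varepsilon\le1$ chosen below. Treating $H\ge n$ and $H<n$ separately gives
$$M\le16\varepsilon H.\tag{3}$$

**A random ranker.** Draw independent standard normal biases $\beta_s$ and a uniform sign $z$. Set
$$u_a-u_b=z\Delta,\qquad \Delta:=K\gamma,\qquad T:=\begin{cases}\eta&\text{if }\eta\ge\Delta,\\0&\text{otherwise.}\end{cases}$$
Here $K\ge1$ is a large absolute constant, and $\gamma_0$ is small enough that $\Delta\le1/4$.

Place the other relevances far below $u_a,u_b$ and far apart, in a fixed order. Given $\beta$, choose the gaps so large that every other pair satisfies Definition 2.1. We also require that, except with probability $n^{-3}$, all $m$ outputs list $a,b$ first and the rest in that fixed order. Up to this exception, each call reveals one bit, the winner between $a$ and $b$.

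**The ranker is usually admissible.** Let $F(x):=1/(1+e^{-x/T})$, read as a step function when $T=0$. The margin and double-error rate of the pair are the averages over slot pairs of the even kernels
$$\varphi(x):=F(x+\Delta)-F(x-\Delta),\qquad \psi(x):=F(x-\Delta)F(-x-\Delta),$$
evaluated at $x=\beta_s-\beta_t$. We have $\int\varphi=2\Delta$. If $T=0$, then $\psi=0$. Otherwise $\psi(x)\le F(x)F(-x)=TF'(x)$, so $\int\psi\le T$.

For a standard logistic $\xi$, the density of $\beta_s-\beta_t-T\xi$ on $[-1,1]$ is bounded below uniformly in $T\le1$. Hence, for large enough $K$,
$$\mathbb E\varphi=\mathbb P(|\beta_s-\beta_t-T\xi|<\Delta)\ge2\gamma.$$
The density of $\beta_s-\beta_t$ is at most $1/2$, so $\mathbb E\varphi\le\Delta$ and $\mathbb E\psi\le\eta/2$.

An even kernel $f$ with values in $[0,1]$ and integral $I$ satisfies
$$\mathbb Ef(\beta_1-\beta_2)^2\le I,\qquad \mathbb Ef(\beta_1-\beta_2)f(\beta_1-\beta_3)\le I^2.$$
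Its average over slot pairs thus has variance at most $C(I/n^2+I^2/n)$. By Chebyshev's inequality and $(*)$, we obtain a $(\gamma,\eta)$-ranker except with probability $Cn^{-\kappa}$. Its true ranking determines $z$.

**Disguising the sign.** Fix the procedure's randomness so that (2) holds. Let
$$A:=\{s:d_a(s)>d_b(s)\},\qquad \theta:=\beta+z\Delta\mathbf 1_A.$$
Note that $|A|\le m$. If call $j$ places $a,b$ in slots $s,t$, then $a$ wins with probability
$$F(\theta_s-\theta_t+zw_j\Delta),\qquad w_j:=1-\mathbf 1_A(s)+\mathbf 1_A(t)\in\{0,1,2\}.$$
Say that call $j$ is *exposed* if $w_j\ne0$. The number of exposed calls is at most
$$\sum_{s\notin A}d_a(s)+\sum_{t\in A}d_b(t)=O_{ab}\le M.$$

Reveal $\theta$ to the procedure, which can only help it. Given $z$, the vector $\theta$ is normal with mean $z\Delta\mathbf 1_A$ and identity covariance. The affinity between the two joint laws of $\theta$ and the bits is therefore
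$$\alpha=e^{-|A|\Delta^2/2}\ \mathbb E\prod_{j\text{ exposed}}\alpha_j(\theta).\tag{4}$$
In this expectation $\theta$ is standard normal, and $\alpha_j(\theta)$ is the affinity between the two laws of bit $j$.

*Case $T>0$.* Put $x:=(\theta_s-\theta_t)/T$, $y:=w_j\Delta/T$, and $\Lambda(x):=\ln(1+e^x)$. Direct calculation gives
$$-\ln\alpha_j=\frac{\Lambda(x+y)+\Lambda(x-y)}2-\Lambda(x)=\frac12\int_{-y}^y(y-|v|)\Lambda''(x+v)\,dv.$$
This is nonnegative and has integral $y^2/2$ over $x$. The density of $x$ is at most $T/2$, so $\mathbb E[-\ln\alpha_j]\le\Delta^2/T$. By Jensen's inequality, the expectation in (4) is at least $e^{-M\Delta^2/T}$.

*Case $T=0$.* We first check that $M\Delta^2\le1/32$ for small $\varepsilon$. Here $H\le CL/\gamma$, so if $\gamma\le1/L$, then (3) gives $M\gamma^2\le C\varepsilon$. If $\gamma>1/L$, then
$$M\gamma^2\le4m^2\gamma^2/n\le4\varepsilon^2L^4/n\le C\varepsilon.$$

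Now $\alpha_j=1$ whenever $|\theta_s-\theta_t|>2\Delta$. Form the simple graph of slot pairs used by exposed calls. It has at most $M$ edges, so every subgraph has a vertex of degree at most $\sqrt{2M}$. We can thus order its vertices so that each $s$ has $k_s\le\sqrt{2M}$ earlier neighbors.

Reveal $\theta$ in that order. Each earlier neighbor forbids an interval of probability at most $2\Delta$, and $2\Delta k_s\le1/2$. The expectation in (4) is therefore at least
$$\prod_s(1-2\Delta k_s)\ge e^{-4\Delta M}.$$

**Conclusion.** In both cases, (3) and (4) give
$$\alpha\ge\exp\Big(-Cm\gamma^2-\frac{CM\gamma^2}{\gamma+\eta}\Big)\ge n^{-C'\varepsilon}.$$
Choose $\varepsilon$ so that $2C'\varepsilon\le\kappa/2$. The probability that the ranker is admissible and the procedure fails is then at least
$$\tfrac18n^{-\kappa/2}-Cn^{-\kappa}-n^{-3}>1/n.$$
So some admissible ranker has failure probability above $1/n$.

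**The cost of PSC.** Since $\mathbb E\varphi\le\Delta$, Markov's inequality gives an admissible ranker above whose adjacent pair $a,b$ has margin $\mu\le2\Delta$. Under PSC, the votes on this pair are independent signs of mean $\mu$. Fair signs give a strictly wrong majority with probability at least $1/4$. By (1), PSC fails with probability at least $(1-\mu^2)^m/16$, so it needs $m\ge cL/\gamma^2$. ∎

### A.3 Coin Rankers

Most of the remaining lower bounds use one construction. Fix disjoint *couples* of items. The ranker lists the couples and any remaining items as blocks in a fixed order, so only the order within a couple can be wrong.

For a couple $\{a,b\}$, each prompt $\pi$ has a *key*. In the *local* version, the key is $\{\pi(a),\pi(b)\}$. In the *global* version, it is $\{\pi,\pi^{ab}\}$. A key has two *sides*, according to which item has the earlier slot.

Put $p:=2\gamma$. For each couple and key, independently and once and for all, make the following choice:

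- With probability $p$, the key is *reliable*, and the better item wins on both sides.
- Otherwise, a fair coin selects one of its two slots, and the item in that slot wins.

The resulting ranker is deterministic and makes no double errors. The local version is pairwise. A couple's margin is its fraction of reliable keys. By Chernoff's bound and $(*)$, all margins are at least $\gamma$ except with probability $n\exp(-\gamma\binom n2/4)\le1/n$. A successful procedure thus fails on a random coin ranker with probability at most $2/n$.

**Lemma A.1.** *Fix the true orders of all couples, and run a successful sequential procedure with $m$ calls on a random coin ranker. For a given couple, let $N$ count the keys visited on both sides. If $\mathbb EN\le1/(32\gamma)$, then $m\ge cL/\gamma^2$.*

*Proof.* Let $P_+$ be the law of the transcript, including the procedure's randomness. Let $P_-$ be its law when this couple's true order is reversed.

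On the first visit to a key, record $+1$ if the item that is better under $P_+$ wins, and $-1$ otherwise. Under $P_+$, successive records are independent with mean $p$. Let $S$ be their sum. We bound three events under $P_+$:

- Some key shows the same winner on both sides with probability at most $2p\,\mathbb EN\le1/8$. Indeed, each first visit to a second side does so with conditional probability at most $2p/(1+p)$.
- We have $N>1/p$ with probability at most $1/16$, by Markov's inequality.
- We have $S>pm+4\sqrt m$ with probability at most $1/16$, by Kolmogorov's maximal inequality.

Consider a transcript outside these events. A key seen on both sides contributes $(1-p)/2$ to its likelihood under either law. A key seen on one side, with record $x$, contributes $(1\pm px)/2$ under $P_\pm$. The latter records sum to at most $S+N$. Hence
$$\frac{dP_-}{dP_+}\ge\Big(\frac{1-p}{1+p}\Big)^{pm+4\sqrt m+1/p}\ge e^{-C(1+m\gamma^2)}.$$
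With $P_+$-probability at least $1/2$, this bound holds and the answer is correct for $P_+$. That answer is wrong for $P_-$, so $\frac12e^{-C(1+m\gamma^2)}\le2/n$. ∎

### A.4 Proof of Proposition 3.1

We use two published facts. Any $m$ vertices of a hypercube span at most $\frac m2\log_2m$ edges (Hart, 1976). There are sorting networks on $n$ inputs of depth $O(\log n)$ (Ajtai et al., 1983).

**(a)** PSC gives the upper bound. For the lower bound, take the global coin ranker with $\lfloor n/2\rfloor$ couples. Join each prompt $\pi$ to $\pi^{ab}$ for every couple. These exchanges are disjoint, so the graph is a disjoint union of hypercubes.

A key visited on both sides is an edge between queried prompts. Some couple therefore has $\mathbb EN\le2m\log_2m/n$. If $m\le L/(192\gamma^2)$ and $\gamma\ge L^2/n$, then $\log_2m\le3L$ and $\mathbb EN\le1/(32\gamma)$. Lemma A.1 now gives $m\ge cL/\gamma^2$.

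**(b)** For the lower bound, take the local coin ranker with one couple. With probability at least $(1-p)^m$, no reliable key is visited. Restricted to that event, the transcript has the same law under both true orders. So $(1-p)^m/2\le2/n$, which gives $m\ge cL/\gamma$.

For the upper bound, we can test any family of disjoint pairs in two calls: draw a fresh uniform prompt, then exchange all the pairs. Each pair has the same winner twice with probability at least $\gamma$. Since $\eta=0$, that winner is correct.

Run a sorting network of depth $D=O(L)$. At each step, test all unresolved comparators whose inputs are ready. These involve disjoint items.

Suppose the network is unfinished after $t$ steps. Start from a comparator tested at step $t$ and repeatedly pass to the predecessor that finished last. This yields a path on which a test occurred at every step, with at most $D$ successes.

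There are at most $n2^D$ input-to-output paths. Tests on a fixed path occur at different steps, and each succeeds with conditional probability at least $\gamma$. For $t=CL/\gamma$ with $C$ large, the failure probability is thus at most
$$n2^D\,\mathbb P(\mathrm{Bin}(t,\gamma)\le D)\le n2^De^{-t\gamma/8}\le1/n.$$

**(c)** Here $\eta=0$ forces $T=0$.

For the lower bound, let $k:=\lceil n\sqrt\gamma\rceil+1\le3n\sqrt\gamma$. Assign $k$ zeros and the values $1,\dots,n-k$ to the slots uniformly at random as biases. Set $u_a-u_b=\pm1/2$, with all other items far away and far apart. The margin is $k(k-1)/(n(n-1))\ge\gamma$.

Until $a$ or $b$ visits a zero slot, the answers do not depend on the sign. If $m\le1/(24\sqrt\gamma)$, such a visit occurs with probability at most $2mk/(n-2m)\le1/2$. The procedure then fails with probability at least $1/4$.

For the upper bound, call two slots *close* for $\{a,b\}$ if $|\beta_s-\beta_t|<|u_a-u_b|$. A swap on close slots decides the item pair. Any other swap reveals which slot has the larger bias. The graph of close slots has $E\ge\gamma\binom n2$ edges.

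We claim that a uniform set of $v:=\min\{n,\lceil C/\sqrt\gamma\rceil\}$ slots contains an edge with probability at least $1/2$. This is clear if $v=n$. Otherwise, the number of edges it contains has mean
$$\lambda=E\frac{v(v-1)}{n(n-1)}\ge\gamma\binom v2.$$
A slot and its neighbors on one side in the bias order form a clique, so every degree is at most $\sqrt{8E}$. Disjoint edges are negatively correlated. The variance is therefore at most
$$\lambda+2E\sqrt{8E}\,(v/n)^3\le\lambda+16\lambda^{3/2}.$$
Chebyshev's inequality proves the claim for large $C$.

To compare disjoint item pairs, draw $\lfloor n/v\rfloor$ disjoint random blocks of $v$ slots. Assign up to $\lfloor v/2\rfloor$ pairs to each block. This accommodates at least $n/6$ pairs, so three batches suffice.

In each block, run a sorting network on the *slots*, ordered by bias. For each layer, cycle the assigned item pairs through its comparators, so that every pair is swapped on every comparator. This takes at most $v$ calls per layer, with all blocks running at once. A block stops when all its item pairs are decided.

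Suppose an item pair remains undecided throughout. Then it answers every slot comparison, so the network sorts the block. A sorting network must compare every two consecutive elements of the sorted order, with ties broken in any fixed way. If the block contains close slots, some consecutive slots are close, and their comparison would have decided the pair.

Each such trial therefore decides a given pair with probability at least $1/2$, using $O(vL)$ calls. Repeating $O(L)$ times decides all the pairs except with probability $n^{-2}$. Doing this for each of the $O(L)$ layers of a sorting network on the items uses $O(L^3/\sqrt\gamma)$ calls. ∎

### A.5 Proof of Proposition 4.1

Use the local coin ranker with one couple.

**(a)** Two independent shuffles form a swap for the couple with probability $1/(n(n-1))$, so $\mathbb EN\le m^2/n^2$. Either $m>n/\sqrt{32\gamma}$, or Lemma A.1 applies.

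**(b)** Suppose $m\le n/8$, and choose the couple as in (2). With probability at least $1/2$, we have $O_{ab}\le m/2$. Fix such prompts.

Let $n_e^+$ and $n_e^-$ count the calls on the two sides of key $e$, and put $w_e:=|n_e^+-n_e^-|$. Every slot $s$ satisfies
$$\sum_{e\ni s}\min\{n_e^+,n_e^-\}\le\min\{d_a(s),d_b(s)\}.$$
Summing over $s$ gives $\sum_ew_e\ge m-O_{ab}\ge m/2$.

With probability at least $1/2$, at most $4\gamma m$ calls use reliable keys. Fix such a set of reliable keys. On the remaining visited keys, the worse item's lead is $Z=\sum_e\epsilon_ew_e$, where the $\epsilon_e$ are independent fair signs and $\sum_ew_e>m/4$.

Let $Q$ give these signs mean $16\gamma\le1/4$ instead. Then $\mathbb E_QZ>4\gamma m$. Each sign has kurtosis at most 3 under $Q$, so $Y:=Z-\mathbb E_QZ$ satisfies $\mathbb E_QY^4\le3(\mathbb E_QY^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
$$Q(Y>0)\ge\frac{(\mathbb E_Q|Y|)^2}{4\,\mathbb E_QY^2}\ge\frac{(\mathbb E_QY^2)^2}{4\,\mathbb E_QY^4}\ge\frac1{12}.$$
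By (1), fair signs give $Z>4\gamma m$ with probability at least $e^{-256m\gamma^2}/144$.

On that event, the worse item wins a strict majority of all calls, so Kemeny aggregation fails. The couple occupies the same two output positions in every call, so Borda count and reciprocal rank fusion follow that majority too. Success therefore requires $e^{-256m\gamma^2}/576\le2/n$, which gives $m\ge cL/\gamma^2$. ∎
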